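# One Curve for Two Emission Gaps: A Short Proof of Temperature-Driven Free-Riding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Cui, Duan, and Zhu (2025) prove that warming widens two emission gaps in a linear-quadratic climate game: between a non-member and a member of a coalition, and between staying out and joining. Their theorem concerns the stable linear Markov equilibrium among identical regions, after tipping and without connection benefits. This paper proves it by a single monotonicity argument, which also gives existence and uniqueness of that equilibrium. Members cut emissions faster per degree than under noncooperation, and non-members cut them more slowly. Both comparisons follow at once. In the same setting, the argument gives the exact connection rate at which the first gap stops widening.

---

A climate coalition must hold together while the planet warms. Its members weigh the damage that their emissions do to the whole coalition, whereas each non-member weighs only its own. When damages are convex, the two groups may therefore drift apart as temperature rises. In a dynamic game this requires proof, because every region anticipates how the others will react to the warming it causes, and those reactions change with membership.

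Linear feedback equilibria of pollution games go back to van der Ploeg and de Zeeuw (1992) and Dockner and Long (1993). Rubio and Casino (2005) let a coalition play against non-members and study its stability numerically. The closest work is Cai et al. (2025), whose Theorem 1 is the result reproved here. I know of no proof other than theirs. They express each equilibrium coefficient by radicals in an aggregate feedback coefficient, eliminate all but one choice of signs, and analyze an equation involving a sum of square roots. To compare joining with staying out, they then prove an inequality between the roots of two such equations. Reduction to an aggregate is a standard method for scalar linear-quadratic games (Engwerda, 2005, 2016; in discrete time, Cavalagli, Bemporad, and Zanon, 2026).

The proof given here draws on two older ideas. One is to view a pair of scalar Riccati equations as curves in the plane (Engwerda, 2000). The other is to compare insiders and outsiders with the noncooperative outcome, as in static models of mergers and environmental agreements (Salant, Switzer, and Reynolds, 1983; Chander and Tulkens, 1997). The contribution is to observe that the coalition's equation is monotone, term by term, along the non-members' curve, and that this curve passes through the noncooperative point for every coalition size. For identical regions in the stable linear post-tipping equilibrium, this has two consequences.

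*One benchmark for both gaps.* Without connection benefits, the noncooperative response to warming separates the responses of members from those of non-members. The benchmark does not depend on coalition size, so the comparison across sizes needs no further work.

*The reach of the result under connection.* Both gaps still widen when membership raises production benefits by up to 100 percent. The gap under a fixed coalition reverses direction at an explicit, higher rate.

Section I sets out the model and the theorem. Section II gives an example and the extension to connection, and Section III concludes. The appendices contain complete proofs, which use no result from the papers above.

## I. Model

### A. Assumptions

The game is the post-tipping game of Cai et al. (2025) with $n$ identical regions.

**Benefits and Damages**: A region that emits $q$ at temperature $T$ earns $\pi(q)$ and loses $(1+\ell)D(T)$, where

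$$\pi(q)=\alpha q-\tfrac12\beta q^2,\qquad D(T)=\tfrac12\rho T^2+\eta T.$$

Here $\beta,\rho>0$, and $\ell\ge0$ is the tipping damage rate. Setting $\ell=0$ gives the game without tipping. Payoffs are discounted at rate $r>0$. As in the original analysis, no sign constraint is placed on emissions.

**Temperature**: Warming is proportional to total emissions, $\dot T=\lambda\sum_{i=1}^n q_i$, with $\lambda>0$.

**Coalition and Connection**: A coalition of $m$ regions, $1\le m<n$, maximizes its members' total payoff. Each of the remaining $p=n-m$ regions maximizes its own. Membership multiplies $\pi$ by $1+\tau$, where $\tau\ge0$ is the connection rate. The case $m=1$, in which $\tau=0$, is noncooperation.

### B. Decisions after Tipping

Let $V(T)$ be the coalition's value divided by $1+\tau$, and let $W(T)$ be the common value of the non-members. In the Hamilton-Jacobi-Bellman (HJB) equations, a member's emissions maximize $\pi(q)+\lambda V'q$, and a non-member's maximize $\pi(q)+\lambda W'q$. The maximizers are

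$$q^M=\frac{\alpha+\lambda V'}{\beta},\qquad q^N=\frac{\alpha+\lambda W'}{\beta},\tag{1}$$

and the maxima are $\frac\beta2(q^M)^2$ and $\frac\beta2(q^N)^2$. The HJB equations are therefore

$$\begin{aligned}
rV&=\frac{m\beta}{2}(q^M)^2+\lambda V'\,p\,q^N-\frac{m(1+\ell)}{1+\tau}D,\\
rW&=\frac{\beta}{2}(q^N)^2+\lambda W'\left(mq^M+(p-1)q^N\right)-(1+\ell)D.
\end{aligned}\tag{2}$$

Throughout, an *equilibrium* is a pair of strictly concave quadratic functions $V,W$ solving (1)–(2). This is the solution that Cai et al. study. Appendix A.2 confirms that it is a Markov perfect equilibrium, and that requiring stable temperature dynamics instead of concavity selects the same solutions.

Equilibrium emissions are affine in $T$. Define the *responses* $a$ and $b$ of members and non-members, and a constant $k$, by

$$a=-\lambda\frac{dq^M}{dT},\qquad b=-\lambda\frac{dq^N}{dT},\qquad k=\frac{\lambda^2(1+\ell)\rho}{\beta}>0.$$

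A larger response means a larger emission cut per degree of warming.

**Proposition 1.** *Equilibria correspond one-to-one, through their responses, to solutions $a,b>0$ of*

$$ra+ma^2+2p\,ab=\frac{mk}{1+\tau},\tag{3}$$

$$rb+(2p-1)b^2+2m\,ab=k.\tag{4}$$

*Proof.* See Appendix A.1.

Equations (3) and (4) are the Riccati equations of the coalition and of a non-member. They come from matching the coefficients of $T^2$ in (2).

### C. Emission Gaps as Temperature Rises

Write $q^M(T,m)$, $q^N(T,m)$, $a_m$, and $b_m$ for the emissions and responses when the coalition has $m$ members. Let $c$ be the unique positive solution of

$$rc+(2n-1)c^2=k.\tag{5}$$

This number does not depend on $m$. Parts 1 and 2 below are Theorem 1 of Cai et al. (2025).

**Theorem 1.** *In the post-tipping game with $n$ identical regions and $\tau=0$, each size $1\le m<n$ has exactly one equilibrium in the sense of Section I.B. The responses satisfy $a_1=b_1=c$ and*

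$$b_m<c<a_m\qquad\text{for }1<m<n.\tag{6}$$

*Consequently, whenever $n>m>1$:*

1. *The gap $q^N(T,m)-q^M(T,m)$ between a non-member and a member is strictly increasing in $T$.*
2. *The gap $q^N(T,m-1)-q^M(T,m)$ between staying out and joining is strictly increasing in $T$.*

*Proof.* See Appendix B.1.

The mechanism is simple. Equation (4) says that non-members respond less when members respond more. At the noncooperative point $(c,c)$, a coalition of two or more regions responds too little to satisfy its own equation (3). The equilibrium therefore lies where members do more and non-members do less. Inequality (6) is stronger than parts 1 and 2, since it compares a member of a coalition of any size $1<m<n$ with a non-member facing a coalition of any size $1\le s<n$.

## II. Results

### A. An Example

Take $n=3$, $r=2$, $k=15$, and $\tau=0$, values chosen only for ease of checking by hand. Equation (5) gives $c\approx1.54$. For $m=2$, equations (3) and (4) read

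$$2a+2a^2+2ab=30,\qquad 2b+b^2+4ab=15,$$

and their positive solution is $(a,b)=(3,1)$. The two gaps thus grow by $2/\lambda$ and about $1.46/\lambda$ per degree.

### B. Sensitivity to Connection

Connection makes emissions more valuable to members, so it works against Theorem 1. It changes only the right side of (3), and the same proof shows how much connection the theorem can tolerate. For $1<m<n$, define $\tau_m^*$ by

$$1+\tau_m^*=\frac{mk}{k-(m-1)c^2}.$$

By (5), the denominator lies strictly between $0$ and $k$. Hence $\tau_m^*>m-1\ge1$.

**Theorem 2.** *In the post-tipping game with $n$ identical regions, let $1<m<n$ and $\tau\ge0$. There is exactly one equilibrium in the sense of Section I.B, and:*

1. *The gap $q^N(T,m)-q^M(T,m)$ is strictly increasing in $T$ if $\tau<\tau_m^*$, constant if $\tau=\tau_m^*$, and strictly decreasing if $\tau>\tau_m^*$.*
2. *The gap $q^N(T,m-1)-q^M(T,m)$ is strictly increasing in $T$ if $\tau<\tau_m^*$ and, when $m>2$, the coalition of size $m-1$ has a connection rate of at most $\tau_{m-1}^*$.*

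*Proof.* See Appendix B.2.

In particular, both gaps widen for all connection rates in $[0,1]$, even when the rate varies with coalition size. For scale, the benchmark rate in the heterogeneous calibration of Cai et al. is $0.006$.

## III. Conclusions

Among identical regions after tipping, and without connection, both emission gaps widen for one reason: forming a coalition moves the responses of members and non-members to opposite sides of the noncooperative response. Seeing this requires no radicals, no selection among branches, and no estimate linking adjacent coalition sizes.

Like the original theorem, these results concern the slopes of linear equilibrium strategies. They make no claim about the levels of the gaps, nonlinear equilibria, or which coalitions are stable. The existence result of Cai et al. for heterogeneous regions and their two theorems on the grand coalition are separate statements, which are neither used nor reproved here.

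## Appendix A: Analytical Characterization

### A.1. Proof of Proposition 1

Let $V$ and $W$ be quadratic. By (1), $V''=-\beta a/\lambda^2$ and $W''=-\beta b/\lambda^2$, so strict concavity means $a,b>0$. Both sides of each equation in (2) are quadratic in $T$. They agree exactly when their second derivatives, first derivatives, and values agree at $T=0$.

Differentiating (2) twice and multiplying by $\lambda^2/\beta$ gives

$$-ra=ma^2+2p\,ab-\frac{mk}{1+\tau},\qquad -rb=b^2+2b\left(ma+(p-1)b\right)-k.$$

These are (3) and (4).

It remains to check that a positive solution $(a,b)$ extends in exactly one way to a solution of (2). Matching first derivatives at $T=0$ gives

$$\begin{pmatrix} r+ma+pb & pa\\ mb & r+ma+(2p-1)b\end{pmatrix}
\begin{pmatrix}V'(0)\\ W'(0)\end{pmatrix}
=-\frac{n\alpha}{\lambda}\begin{pmatrix}a\\ b\end{pmatrix}-(1+\ell)\eta\begin{pmatrix}m/(1+\tau)\\ 1\end{pmatrix}.$$

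The determinant exceeds $(pb)(ma)-(pa)(mb)=0$, so this system has a unique solution. Equation (2) at $T=0$ then gives $V(0)$ and $W(0)$ on division by $r$. ∎

### A.2. The Equilibrium Concept

The following two standard checks justify the definition in Section I.B. Appendix B does not depend on them.

**Stability**: For any quadratic solution of (1)–(2), temperature follows $\dot T=\text{constant}-UT$ with $U=ma+pb$. Equations (3) and (4) hold whatever the signs of $a$ and $b$, and can be written as

$$a(r+2U)=\frac{mk}{1+\tau}+ma^2,\qquad b(r+2U)=k+b^2.$$

Thus $U>0$ implies $a,b>0$, and the converse is immediate. Stability and strict concavity are equivalent.

**Optimality**: Treat the coalition as one player, and fix the other players' strategies at (1). A player's flow payoff is at most $C-\varepsilon T^2$ for some $C$ and $\varepsilon>0$. Any deviation with payoff above $-\infty$ therefore has $\int_0^\infty e^{-rt}T(t)^2dt<\infty$. Hence $e^{-rt}V(T(t))$ and $e^{-rt}W(T(t))$ tend to zero along some sequence $t\to\infty$. Integrating the player's HJB inequality up to these times bounds the payoff from deviating by the player's value. Strategy (1) attains the bound, because it gives equality in the HJB equation and keeps $T$ bounded.

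## Appendix B: Proofs of the Theorems

### B.1. Proof of Theorem 1

Fix $1\le m<n$, so that $p\ge1$, and write (4) as

$$2m\,ab=k-rb-(2p-1)b^2.$$

The right side is strictly decreasing in $b>0$ and vanishes at some $\bar b>0$. The positive solutions of (4) thus form a continuous curve, with one point for each $b\in(0,\bar b)$.

Move along this curve by lowering $b$ from $\bar b$ to $0$. The product $ab$ rises strictly from $0$ to $k/(2m)$, so $a=(ab)/b$ rises strictly from $0$ to $\infty$. Hence the left side of (3),

$$L=ra+ma^2+2p\,ab,$$

rises strictly from $0$ to $\infty$. Exactly one point of the curve has $L=mk$. By Proposition 1, the equilibrium exists and is unique.

Since $(2p-1)+2m=2n-1$, equation (5) places $(c,c)$ on the curve. At that point,

$$L=rc+(2n-m)c^2=k-(m-1)c^2.\tag{B1}$$

If $m=1$, this equals $mk$, so $a_1=b_1=c$. If $m>1$, it is less than $mk$, so the equilibrium lies further along the curve, where $b_m<c<a_m$.

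Finally, for $1<m<n$ and any $1\le s<n$, we have $b_s\le c<a_m$, and therefore

$$\frac{d}{dT}\left[q^N(T,s)-q^M(T,m)\right]=\frac{a_m-b_s}{\lambda}>0.\tag{B2}$$

Part 1 is the case $s=m$, and part 2 is the case $s=m-1$. ∎

### B.2. Proof of Theorem 2

Neither the curve nor $L$ depends on $\tau$. The equilibrium is now the unique point of the curve at which $L=mk/(1+\tau)$. This value is above, equal to, or below (B1) according as $\tau$ is below, equal to, or above $\tau_m^*$. The three cases give, respectively,

$$b_m<c<a_m,\qquad a_m=b_m=c,\qquad a_m<c<b_m.$$

The equality in (B2), with $s=m$, proves part 1. Under the hypotheses of part 2, we have $a_m>c$. We also have $b_{m-1}\le c$, by the first two cases applied to size $m-1$ when $m>2$, and because $b_1=c$ when $m=2$. The equality in (B2), with $s=m-1$, completes the proof. ∎
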